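# Sharp Limits to the Gain from Checkerboard Smoothing of Bivariate Tail Copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** The largest asymptotic reduction in mean squared error that checkerboard smoothing can bring to the empirical tail copula is determined. The setting is an i.i.d. bivariate sample with unknown continuous margins, a common threshold with negligible tail bias, and a point $(x,y)$ at which the tail copula satisfies $0<\Lambda(x,y)<\min(x,y)$. The grid size may be any deterministic sequence.

Over continuously differentiable tail copulas, the supremum of the reduction factor depends on the arithmetic of $y/x$. It is infinite when $y/x$ is irrational. When $y/x=p/q$ in lowest terms, it is an explicit number between $p+q$ and $p+q+1/16$. For the tail dependence coefficient, the infimum of the risk ratio is $6\sqrt2-8\approx0.4853$. Without differentiability it becomes approximately $0.3236$, and exactly one tail copula attains it. For differentiable tail copulas that are not linear near the point, such as that of the Clayton family, no grid gives a first-order gain.

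## 1. Introduction

By Sklar's theorem, the dependence in a bivariate distribution with continuous margins is described by a unique copula $C$. The behavior of $C$ near the origin, which governs the risk of joint extremes, is summarized by the lower tail copula $\Lambda$ and the tail dependence coefficient $\lambda=\Lambda(1,1)$. The standard estimator of $\Lambda$ is the empirical tail copula $\hat\Lambda_n$, which uses ranks of order $k$ in a sample of size $n$ (cf. Huang (1992), Drees and Huang (1998), Schmidt and Stadtmüller (2006)). Bücher and Dette (2013) obtained its Gaussian limit under mild smoothness. Bücher, Segers and Volgushev (2014) treated the non-Gaussian limits that arise without smoothness.

Several smoothed estimators have been proposed. Janssen, Swanepoel and Veraverbeke (2012) studied the variance reduction of Bernstein smoothing, which is of second order. Segers, Sibuya and Tsukahara (2017) introduced the empirical beta copula, and Kiriliouk, Segers and Tafakori (2018) applied it to tail dependence. Kojadinovic and Yi (2024) and Kojadinovic and Martini (2026) developed larger classes of smoothers. The last four papers prove first-order equivalence with the unsmoothed estimator and measure the improvement by simulation. Averaging over several thresholds is a related device (cf. Fougères, de Haan and Mercadier (2015), Garcin and Nicolas (2021)).

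The closest work is that of Choudhury, Das and Ghosh (2026). They estimate $\Lambda$ by $\hat\Lambda_n^{(m)}$, obtained from bilinear interpolation of the empirical copula on an $m\times m$ grid. They prove that it has the same limit as $\hat\Lambda_n$ when $n/\sqrt k=o(m)$, and they report simulated reductions in mean squared error of more than an order of magnitude. This leaves open how much can be gained when $m$ is unrestricted.

We answer this question through the relative risk of the best grid,

$$
\mathcal R_n(z)=\inf_{m\ge1}\frac{\mathbf E\big(\hat\Lambda_n^{(m)}(z)-\Lambda(z)\big)^2}{\mathbf E\big(\hat\Lambda_n(z)-\Lambda(z)\big)^2},\qquad z=(x,y).
$$

The grid may thus depend on $n$, $z$ and the true copula, but not on the data. Both estimators use the same $k$. Assuming negligible tail bias and $0<\Lambda(z)<\min(x,y)$, we prove the following.

**(A)** For continuously differentiable $\Lambda$, a first-order gain is possible only if $\Lambda$ is exactly linear near $z$. Theorem 3.1 gives a lower bound for $\liminf\mathcal R_n(z)$, which is the exact limit when $x=y$ or $k=o(n^{2/3})$.

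**(B)** Theorem 3.2 finds the infimum $c(z)$ of $\liminf\mathcal R_n(z)$ over all such tail copulas. Like Thomae's function, $c$ vanishes at irrational slopes and is positive at rational ones. At slope $p/q$ it is slightly below $1/(p+q)$, and $c(1,1)=6\sqrt2-8$.

**(C)** Without smoothness, the bound $c(z)/2$ still holds. For the tail dependence coefficient, Theorem 3.3 gives the exact constant $c_*\approx0.3236$ and the unique extremal tail copula $\min\{x,y,(x+y)/3\}$.

Section 2 defines the estimators and conditions. Section 3 states the results, and Section 4 gives two examples. Lemmas are proved in Appendix A and the theorems in Appendix B.

## 2. Checkerboard Construction and Tail Dependence

### 2.1. Tail Copula and Regularity Conditions

Let $(X_i,Y_i)$, $1\le i\le n$, be i.i.d. with continuous margins $F_1,F_2$ and copula $C$. The lower tail copula is $\Lambda(x,y)=\lim_{t\to\infty}tC(x/t,y/t)$. We set $\Lambda(x,\infty)=x$ and $\Lambda(\infty,y)=y$.

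On $[0,\infty)^2$, the function $\Lambda$ is concave, homogeneous of degree one, nondecreasing and $1$-Lipschitz in each coordinate, and $0\le\Lambda\le\min(x,y)$ (cf. Gudendorf and Segers (2010), applied to $x+y-\Lambda$).

Fix $z=(x,y)\in(0,\infty)^2$ and integers $k=k_n$. We use three conditions.

- **(C.1)** $\Lambda$ is continuously differentiable on $(0,\infty)^2$.
- **(C.2)** $|tC(\zeta/t)-\Lambda(\zeta)|=O(A(t))$ locally uniformly in $\zeta\in[0,\infty)^2$, where $A(t)\to0$ as $t\to\infty$. Moreover $k\to\infty$, $k=o(n)$ and $\sqrt k\,A(n/k)\to0$.
- **(C.3)** $0<\Lambda(z)<\min(x,y)$.

The first two are the conditions of Choudhury, Das and Ghosh (2026), with the restriction on $m$ removed. The third ensures that $\hat\Lambda_n(z)$ has a nondegenerate limit.

### 2.2. Checkerboard-Based Tail Copula

With $R_i,S_i$ the ranks of $X_i,Y_i$, let

$$
\hat\Lambda_n(x,y)=\frac1k\sum_{i=1}^n\mathbf 1\{R_i\le kx,\ S_i\le ky\}.
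$$

Bilinear interpolation on the integer lattice is

$$
Tf(\zeta)=\sum_{\ell\in\mathbb Z^2}\omega_\ell(\zeta)f(\ell),\qquad \omega_\ell(\zeta)=(1-|\zeta_1-\ell_1|)_+(1-|\zeta_2-\ell_2|)_+ .
$$

The weights form a probability distribution with mean $\zeta$. Its support is the set of vertices of

$$
I(\zeta)=[\lfloor\zeta_1\rfloor,\lceil\zeta_1\rceil]\times[\lfloor\zeta_2\rfloor,\lceil\zeta_2\rceil].
$$

Once $kz/n\in[0,1]^2$, the checkerboard estimator can be written as

$$
\hat\Lambda_n^{(m)}(z)=\sum_\ell\omega_\ell(rz)\,\hat\Lambda_n(\ell/r),\qquad r=\frac{mk}{n}. \tag{2.1}
$$

We call $r\in(0,\infty)$ **flat** if $rz\notin\mathbb Z^2$ and $\Lambda(\zeta)=a\zeta_1+b\zeta_2$ on $I(rz)$ for some $a,b$. By homogeneity, $\Lambda$ is then linear near $z$, so $(a,b)=\nabla\Lambda(z)$. We write

$$
\alpha=a(1-a),\qquad\beta=b(1-b),\qquad w(t)=(t-\lfloor t\rfloor)(\lceil t\rceil-t).
$$

The upper tail estimators agree with the lower tail estimators of the reflected sample up to $O(1/k)$, uniformly in $m$. All results therefore apply to the upper tail, with $C$ replaced by its survival copula.

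### 2.3. The Limiting Process

Let $W$ be the centered Gaussian process with covariance $\Lambda(\zeta\wedge\zeta')$, where the minimum is taken coordinatewise. Put

$$
W_1(t)=W(t,\infty),\qquad W_2(t)=W(\infty,t),\qquad H(\zeta)=-(W_1(\zeta_1),W_2(\zeta_2)).
$$

With $\Lambda'(\zeta;h)$ the one-sided derivative in direction $h$, define

$$
\mathbb G(\zeta)=W(\zeta)+\Lambda'(\zeta;H(\zeta)),\qquad\sigma^2(\zeta)=\mathbf E\,\mathbb G(\zeta)^2
$$

on $(0,\infty)^2$, and set $\mathbb G=0$ on the axes. Under (C.1) this is the usual Gaussian limit. In general, $\mathbb G(r\,\cdot)$ has the law of $\sqrt r\,\mathbb G$, so $\sigma^2(rz)=r\sigma^2(z)$.

## 3. Main Results

We first treat smooth tail copulas and then remove condition (C.1).

### 3.1. Results on smooth tail copulas

**Theorem 3.1 (Risk of the best grid).** *Assume (C.1)–(C.3), and let*

$$
\mathcal R(z)=1-\sup_{r\text{ flat}}\frac{\alpha\,w(rx)+\beta\,w(ry)}{r\,\sigma^2(z)},
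$$

*where the supremum of the empty set is $0$. Then $\liminf_n\mathcal R_n(z)\ge\mathcal R(z)$. Moreover, $\mathcal R_n(z)\to\mathcal R(z)$ if $x=y$, if $k=o(n^{2/3})$, or if no $r$ is flat. In particular, $\mathcal R_n(z)\to1$ if $\Lambda$ is not linear on any neighborhood of $z$.*

The proof is in Section B.1. A grid that is fine on the tail scale leaves the limiting variance unchanged. A coarse grid creates a bias of constant order, unless $z$ is a grid point or $r$ is flat.

To state the universal bound, assume by symmetry that $y\ge x$. Set $c(z)=0$ if $y/x$ is irrational. If $y/x=p/q$ in lowest terms, set

$$
c(z)=\frac{2}{p+q+\sqrt{(p+q)^2+1/\nu}}. \tag{3.1}
$$

Here $\nu=2$ if $p=q=1$. If $p>q$, then $\nu$ is the smallest product $PQ$ among positive integers satisfying

$$
qP-pQ=1,\qquad P\ge Q+2. \tag{3.2}
$$

Such pairs exist, since the equation is solvable and is preserved by $(Q,P)\mapsto(Q+q,P+p)$. Since $\nu\ge2$ and $p+q\ge2$, we have $p+q<1/c(z)<p+q+1/16$.

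**Theorem 3.2 (Sharp bound in every direction).** *Fix $z\in(0,\infty)^2$.*

*(a) Under (C.1)–(C.3), $\liminf_n\mathcal R_n(z)\ge c(z)$.*

*(b) For every $\varepsilon>0$ there are a copula $C$ and a number $r>0$ with the following property. Whenever $k\to\infty$ and $k=o(n^{2/3})$, conditions (C.1)–(C.3) hold, and the grid $m=\lfloor rn/k\rfloor$ has limiting risk ratio less than $c(z)+\varepsilon$.*

Some values of the constant are given below.

| $y/x$ | $1$ | $2$ | $3$ | $3/2$ | $11/10$ | irrational |
|---|---|---|---|---|---|---|
| $\nu$ | 2 | 3 | 4 | 15 | 399 | – |
| $c(z)$ | 0.4853 | 0.3303 | 0.2490 | 0.1999 | 0.0476 | 0 |

The proof is in Section B.2. Its main step, Lemma A.5, eliminates the unknown gradient $(a,b)$. Off the diagonal, what remains is the question of how closely the ray through $z$ can pass below a lattice point.

**Remark 3.1.** The off-diagonal examples in (b) have a simple interpretation. Up to rounding, $k(x-\hat\Lambda_n(z))$ counts the observations that are extreme in the first coordinate but not in the second. In the examples these observations are rare and lie mostly near the ray through a lattice point $(Q,P)$. The checkerboard counts them along a longer stretch of that ray and with smaller weights, which preserves the mean and lowers the variance. The copula depends on both $z$ and $\varepsilon$.

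### 3.2. Results without smoothness

A kink of $\Lambda$ at a vertex of the grid cell makes the limit of the checkerboard estimator non-Gaussian, and this can lower its risk further. Define

$$
\gamma=\frac12\Big(1+\frac1\pi\Big),\qquad
c_*=\min_{0\le\theta\le1}\Big\{1-w(\theta)-\frac{3w(\theta)\,(1-\gamma w(\theta))}{1+\theta}\Big\}.
$$

Numerically, $c_*\approx0.3236$, attained at $\theta\approx0.44$.

**Theorem 3.3 (Bounds for arbitrary tail copulas).** *Assume (C.2) and (C.3).*

*(a) $\liminf_n\mathcal R_n(z)\ge c(z)/2$.*

*(b) If $z=(1,1)$, then $\liminf_n\mathcal R_n(z)\ge c_*$. Equality holds if and only if*

$$
\Lambda(\zeta)=\min\Big\{\zeta_1,\ \zeta_2,\ \frac{\zeta_1+\zeta_2}3\Big\}\quad\text{on }[0,\infty)^2,
$$

*and in that case $\mathcal R_n(1,1)\to c_*$.*

The proof is in Section B.3. Thus, under (C.2) and for $0<\lambda<1$, no deterministic grid reduces the asymptotic mean squared error for $\lambda$ by a factor of $3.1$. Off the diagonal, Theorems 3.2(b) and 3.3(a) determine the constant without smoothness only up to a factor of two.

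## 4. Two Examples

**(i) Clayton and Gumbel copulas.** The Clayton lower tail copula is $(x^{-\vartheta}+y^{-\vartheta})^{-1/\vartheta}$, $\vartheta>0$. The Gumbel upper tail copula is $x+y-(x^\vartheta+y^\vartheta)^{1/\vartheta}$, $\vartheta>1$. Both satisfy (C.1) and (C.3) and are strictly concave in $y$. Hence $\mathcal R_n(z)\to1$ at every $z\in(0,\infty)^2$, for every $k$ satisfying (C.2).

These are the models in Tables 1 and 2 of Choudhury, Das and Ghosh (2026). Our theorems do not concern a fixed $n$, but that paper also proves the pathwise bound $|\hat\Lambda_n^{(m)}-\hat\Lambda_n|\le(4n/m+2)/k$. For $n=500$, $k=268$ and $m=366$, the two root mean squared errors therefore differ by less than $0.028$. The corresponding row of its Table 1 gives $\sqrt{0.0185}-\sqrt{0.0011}>0.1$. That row cannot describe the two estimators as defined with a common $k$.

**(ii) A locally linear tail copula.** Let $z=(1,2)$. By Lemma A.6, there is a tail copula satisfying (C.1) that equals $0.9699\,\zeta_1+0.01\,\zeta_2$ on $[1,2]\times[2,3]$. Then $r=4/3$ is flat, and (A.3) gives a limiting risk ratio of about $0.349$. This is close to the bound $c(1,2)\approx0.330$.

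## Appendix A. Proofs of Requisite Lemmas

Extend $\Lambda$ to $\mathbb R^2$ as the infimum of the linear functions that support it at points of $(0,\infty)^2$. The extension is concave, homogeneous and $1$-Lipschitz in each coordinate.

Put $U_{i1}=F_1(X_i)$, $U_{i2}=F_2(Y_i)$ and

$$
\tilde\Lambda_n(\zeta)=\frac1k\sum_{i=1}^n\mathbf 1\{U_{i1}\le k\zeta_1/n,\ U_{i2}\le k\zeta_2/n\}.
$$

Let $W_n=\sqrt k(\tilde\Lambda_n-\Lambda)$ and $\mathbb G_n=\sqrt k(\hat\Lambda_n-\Lambda)$. Define $H_n$ from $W_n$ as $H$ is defined from $W$.

**Lemma A.1 (Lemma 2.1 of Bücher and Dette (2013)).** *If (C.2) holds and $\Lambda\not\equiv0$, then for every $t>0$, $W_n\rightsquigarrow W$ in the supremum norm on*

$$
[0,t]^2\cup([0,t]\times\{\infty\})\cup(\{\infty\}\times[0,t]).
$$

*The limit has continuous paths on each of the three pieces.*

The cited lemma centers $\tilde\Lambda_n$ at its expectation, which is equivalent under (C.2). It does not require (C.1). The next lemma is the standard expansion in the marginal order statistics.

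**Lemma A.2.** *Assume (C.2) and (C.3). Then $\mathbf E\,\mathbb G_n(\zeta)^4=O(1)$ uniformly on bounded subsets of $[0,\infty)^2$. If $\zeta_n\to\zeta\in(0,\infty)^2$, then*

$$
\mathbb G_n(\zeta_n)=W_n(\zeta)+\sqrt k\big[\Lambda(\zeta_n+k^{-1/2}H_n(\zeta))-\Lambda(\zeta_n)\big]+o_P(1). \tag{A.1}
$$

*Moreover, $\mathbf E\,\mathbb G_n(z)^2\to\sigma^2(z)>0$.*

*Proof.* Changing one marginal threshold at a time gives

$$
|\hat\Lambda_n(\zeta)-\tilde\Lambda_n(\zeta)|\le|\tilde\Lambda_n(\zeta_1,\infty)-\zeta_1|+|\tilde\Lambda_n(\infty,\zeta_2)-\zeta_2|+2/k.
$$

The moment bound follows from (C.2) and the fourth central moment of the binomial distribution.

Let $\hat\zeta_{n,j}$ be $n/k$ times the $\lfloor k\zeta_{n,j}\rfloor$-th order statistic of $U_{1j},\dots,U_{nj}$. Then $\hat\Lambda_n(\zeta_n)=\tilde\Lambda_n(\hat\zeta_n)$, and $\hat\zeta_n\to\zeta$ in probability. Since $\tilde\Lambda_n(\hat\zeta_{n,1},\infty)=\lfloor k\zeta_{n,1}\rfloor/k$, and likewise in the second coordinate,

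$$
\sqrt k(\hat\zeta_n-\zeta_n)=H_n(\hat\zeta_n)+O(k^{-1/2})=H_n(\zeta)+o_P(1).
$$

Now $\mathbb G_n(\zeta_n)=W_n(\hat\zeta_n)+\sqrt k[\Lambda(\hat\zeta_n)-\Lambda(\zeta_n)]$. Lemma A.1 and the Lipschitz property give (A.1).

The difference quotients of $\Lambda$ converge to $\Lambda'(z;\cdot)$ locally uniformly. Hence $\mathbb G_n(z)\rightsquigarrow\mathbb G(z)$, and the second moments converge. Finally, $W(z)$, $W_1(x)-W(z)$ and $W_2(y)-W(z)$ are independent, with positive variances by (C.3). So $W(z)$ is nondegenerate given $H(z)$, and $\sigma^2(z)>0$. $\square$

**Lemma A.3.** *Assume (C.2) and (C.3). For an arbitrary sequence $m_n$, let $Z_n=\sqrt k(\hat\Lambda_n^{(m_n)}(z)-\Lambda(z))$. Every subsequence has a further subsequence along which one of the following holds.*

1. *$Z_n\to-\infty$ in probability.*
2. *$Z_n\rightsquigarrow\mathbb G(z)-\Delta$ for a random variable $\Delta\ge0$, which is constant under (C.1).*
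3. *$Z_n\rightsquigarrow r^{-1/2}T\mathbb G(rz)-\Delta$ for a flat $r$ and a constant $\Delta\ge0$.*

*Conversely, let $r$ be flat, and suppose that $k=o(n^{2/3})$ or that neither $rx$ nor $ry$ is an integer. Then $m_n=\lfloor rn/k\rfloor$ gives $\mathbf EZ_n^2\to r^{-1}\mathbf E(T\mathbb G(rz))^2$.*

*Proof.* Put $r_n=m_nk/n$ and $B(r)=\Lambda(z)-r^{-1}T\Lambda(rz)$. By (2.1),

$$
Z_n=\sum_\ell\omega_\ell(r_nz)\,\mathbb G_n(\ell/r_n)-\sqrt k\,B(r_n).
$$

The function $B$ is locally Lipschitz on $(0,\infty)$. If $\zeta\mapsto a\zeta_1+b\zeta_2$ supports $\Lambda$ at $z$, then

$$
rB(r)=\sum_\ell\omega_\ell(rz)\,[a\ell_1+b\ell_2-\Lambda(\ell)]
$$

is a sum of nonnegative terms. By concavity, for $rz\notin\mathbb Z^2$ it vanishes exactly when $r$ is flat.

Pass to a subsequence with $r_n\to r\in[0,\infty]$ and $\sqrt kB(r_n)\to\delta\in[0,\infty]$. If $r=0$, then eventually $\hat\Lambda_n^{(m_n)}(z)\le r_nxy$, and alternative 1 holds. If $r>0$, the sum in $Z_n$ is bounded in $L^4$, so $\delta=\infty$ also gives alternative 1. Assume from now on that $r>0$ and $\delta<\infty$.

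Suppose that $r=\infty$ or $rz\in\mathbb Z^2$. Along a further subsequence, each of the at most four terms has either $\ell/r_n\to z$ or weight tending to zero. Apply (A.1) to the former. For the latter, use the moment bound and the Lipschitz property. This gives $Z_n=\mathbb G_n(z)-\Delta_n+o_P(1)$, where

$$
\Delta_n=\sqrt k\Big[\Lambda\big(z+k^{-1/2}H_n(z)\big)-\sum_\ell\omega_\ell(r_nz)\,\Lambda\big(\ell/r_n+k^{-1/2}H_n(z)\big)\Big].
$$

Concavity gives $\Delta_n\ge0$. Also $|\Delta_n-\sqrt kB(r_n)|\le2\|H_n(z)\|_1$, so $(\mathbb G_n(z),\Delta_n)$ has a weakly convergent subsequence. Under (C.1), the mean value theorem gives $\Delta_n\to\delta$ in probability. This is alternative 2.

In the remaining case $B(r)=0$ and $rz\notin\mathbb Z^2$, so $r$ is flat. For fixed $\ell$ off the axes, homogeneity gives

$$
\sqrt k\big[\Lambda(\ell/r_n+k^{-1/2}h)-\Lambda(\ell/r_n)\big]\to\Lambda'(\ell;h)
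$$

locally uniformly in $h$. On the axes, $\mathbb G_n=0$. By (A.1), the finitely many relevant variables $\mathbb G_n(\ell/r_n)$ converge jointly to $\mathbb G(\ell/r)$. Scaling gives alternative 3 with $\Delta=\delta$.

For the converse, $r_n=r+O(k/n)$. If neither $rx$ nor $ry$ is an integer, then eventually $I(r_nz)=I(rz)$ and $B(r_n)=0$. Otherwise $\sqrt kB(r_n)=O(k^{3/2}/n)\to0$. So $\delta=0$, and the $L^4$ bound gives convergence of second moments. $\square$

For flat $r$, put

$$
G(\ell)=W(\ell)-aW_1(\ell_1)-bW_2(\ell_2),\qquad V=\operatorname{Var}TG(rz).
$$

**Lemma A.4.** *Assume (C.3), let $r$ be flat and put $\zeta=rz$. The origin is not a vertex of $I(\zeta)$. At every vertex, $\mathbb G(\ell)\le G(\ell)$, with equality under (C.1). For $\ell,\ell'\in I(\zeta)$,*

$$
\operatorname{Cov}(G(\ell),G(\ell'))=\alpha(\ell_1\wedge\ell_1')+\beta(\ell_2\wedge\ell_2')-b\alpha(\ell_1+\ell_1')-a\beta(\ell_2+\ell_2'). \tag{A.2}
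$$

*Consequently,*

$$
\sigma^2(\zeta)=\alpha(1-2b)\zeta_1+\beta(1-2a)\zeta_2,\qquad V=\sigma^2(\zeta)-\alpha w(\zeta_1)-\beta w(\zeta_2). \tag{A.3}
$$

*Proof.* If the origin were a vertex, then $I(\zeta)=[0,1]^2$ and $a=b=0$, contrary to (C.3).

The linear function with gradient $(a,b)$ majorizes $\Lambda$ and equals it at each vertex. Hence $\Lambda'(\ell;h)\le ah_1+bh_2$, with equality where $\Lambda$ is differentiable. A vertex $(0,j)$ forces $b=0$, and then $G(0,j)=0=\mathbb G(0,j)$. The other axis is symmetric.

When the covariance is expanded, every value of $\Lambda$ at a finite point is taken in $I(\zeta)$. Substituting the linear function gives (A.2). Since $\mathbb G(\zeta)=G(\zeta)$, the formula for $\sigma^2(\zeta)$ follows. For $V$, average (A.2) over independent vertices $\ell,\ell'$ drawn with weights $\omega_\ell(\zeta)$. The mean of $\ell_j\wedge\ell_j'$ is $\zeta_j-w(\zeta_j)$. $\square$

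From now on we abbreviate

$$
e=1-a-b,\qquad u=a(1-b),\qquad v=b(1-a).
$$

Direct expansion gives

$$
\alpha\beta=uv,\qquad\alpha+\beta=u+v-(a-b)^2,\qquad\alpha(1-2b)+\beta(1-2a)=e(u+v). \tag{A.4}
$$

**Lemma A.5.** *In the setting of Lemma A.4, suppose that $\zeta=(Q+\theta,P-\eta)$ with integers $1\le Q<P$ and $\theta,\eta\in[0,1)$. Put $\mu=P/Q$.*

*(a) If $\theta\eta=0$ and $t=\theta+\eta$, then $V\ge\min(t,1-t)\,\sigma^2(\zeta)$.*

*(b) If $\theta\eta>0$ and $P=Q+1$, then $V\ge\sigma^2(\zeta)/3$.*

*(c) If $\theta\eta>0$ and $P\ge Q+2$, then $V\ge\min(1/3,g)\,\sigma^2(\zeta)$, where*

$$
g=\frac{\mu\theta^2+\eta^2}{\mu\theta+\eta}.
$$

*Proof.* Let $D=P-Q$ and $s=1-a-\mu b$. The point $(Q,P)$ is a vertex of $I(\zeta)$ and $\Lambda(Q,P)\le Q$, so $s\ge0$. Using $Qe=Qs+Db$ and (A.4), we get

$$
\operatorname{Var}G(Q,P)=Qe(u+v)+D\beta(1-2a)=Dv+Qs(u+v).
$$

Thus (A.3) becomes

$$
\begin{gathered}
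\sigma^2(\zeta)=M+\alpha\theta+\beta\eta,\qquad V=M+\alpha\theta^2+\beta\eta^2,\\
M=v\,[D-2a\theta-2(1-b)\eta]+Qs(u+v).
\end{gathered}\tag{A.5}
$$

*Part (a).* Here $TG(\zeta)=(1-t)G(Q,P)+tG(\ell)$, where $\ell$ is $(Q+1,P)$ or $(Q,P-1)$. By (A.2), the covariance of these two variables is $\operatorname{Var}G(Q,P)-av$ or $\operatorname{Var}G(Q,P)-(1-b)v$, respectively. Both are nonnegative. Hence

$$
V\ge(1-t)^2\operatorname{Var}G(Q,P)+t^2\operatorname{Var}G(\ell).
$$

The claim follows because $\sigma^2(\zeta)=(1-t)\operatorname{Var}G(Q,P)+t\operatorname{Var}G(\ell)$.

*A sufficient condition.* Completing squares in (A.5) gives

$$
V=V_0+\alpha(\theta-b)^2+\beta(\eta-1+a)^2,\qquad V_0=v(D-1)+(u+v)(v+Qs).
$$

We have $3V-\sigma^2(\zeta)=2V-\alpha\theta(1-\theta)-\beta\eta(1-\eta)$, and

$$
\min_t\{2(t-t_0)^2-t(1-t)\}=-\frac{1+8t_0(1-t_0)}{12}.
$$

Apply this with $t_0=b$ and $t_0=1-a$. It follows that $V\ge\sigma^2(\zeta)/3$ whenever

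$$
24V_0\ge\alpha+\beta+16uv. \tag{A.6}
$$

*Part (b).* Both $(Q,Q+1)$ and $(Q+1,Q)$ are vertices, so $Qe\ge\max(a,b)$. Put $\kappa=v+Qs=Qe-ab$. Then $\kappa\ge\max(u,v)$. Since $\min(a,b)\le1/2$ and $a+b+e=1$, also

$$
\kappa\ge\max(a,b,e)-ab\ge\tfrac12\max(a,b,e)\ge\tfrac16.
$$

Therefore

$$
24V_0=16\kappa(u+v)+8\kappa(u+v)\ge u+v+16uv,
$$

and (A.6) follows from (A.4).

*Part (c).* We use

$$
\alpha=\mu ab+as,\qquad\beta=ab+be,\qquad\mu\le1+D,\qquad Qu\ge a/2.
$$

The last inequality holds because $1-b\ge D/P$ and $QD/P\ge1/2$.

If $a\le5/6$, then $v\ge b/6$, and

$$
24V_0-16uv\ge4b(D-1)+as\ge(D+2)b+as\ge\alpha+\beta.
$$

So (A.6) holds.

Now let $a>5/6$, so that $v\le ab/5$. For $c\in[0,1/3]$, the function $f(\tau)=\tau^2-c\tau$ is at least $-1/36$. Put $t=\theta+\eta$. Using $(1-c)Qsu\ge as/36$ and $be\le v$, we obtain

$$
\begin{aligned}
V-c\,\sigma^2(\zeta)&=(1-c)M+\alpha f(\theta)+\beta f(\eta)\\
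&\ge v\Big[(1-c)(D-2t)-\frac1{36}\Big]+ab\,[\mu f(\theta)+f(\eta)].
\end{aligned}
$$

If $D-2t\ge1/24$, both brackets are nonnegative for $c=\min(1/3,g)$.

Otherwise take $c=1/3$. The first bracket is then negative, and the second is at least $t^2/2-t/3-D/36$. Since $v\le ab/5$ and $D\ge2$,

$$
V-\frac{\sigma^2(\zeta)}3\ge ab\Big[\frac{t^2}2-\frac{3t}5+\frac{19D-1}{180}\Big]\ge ab\Big[-\frac9{50}+\frac{37}{180}\Big]\ge0.\qquad\square
$$

**Lemma A.6.** *(a) Every concave, homogeneous $\Lambda$ with $0\le\Lambda(\zeta)\le\min(\zeta_1,\zeta_2)$ is the lower tail copula of a copula that satisfies (C.2) whenever $k\to\infty$ and $k=o(n^{2/3})$.*

*(b) Let $a,b>0$, and let $I\subset(0,\infty)^2$ be compact, with $a\zeta_1+b\zeta_2<\min(\zeta_1,\zeta_2)$ on $I$. Then some $\Lambda$ as in (a) satisfies (C.1) and equals $a\zeta_1+b\zeta_2$ on $I$.*

*Proof.* (a) The function $l(\zeta)=\zeta_1+\zeta_2-\Lambda(\zeta)$ is convex and homogeneous, and lies between $\max(\zeta_1,\zeta_2)$ and $\zeta_1+\zeta_2$. By Pickands' characterization, $\exp\{-l(-\log t_1,-\log t_2)\}$ is a copula (cf. Gudendorf and Segers (2010)). Its survival copula is

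$$
C(t_1,t_2)=t_1+t_2-1+(1-t_1)(1-t_2)\exp\Lambda\big(-\log(1-t_1),-\log(1-t_2)\big).
$$

Near the origin this equals $\Lambda(t_1,t_2)+O((t_1+t_2)^2)$, so we may take $A(t)=1/t$.

(b) Let $\xi_1,\xi_2$ be independent and uniform on $[1-\varepsilon,1]$, and put

$$
\Lambda(\zeta)=\mathbf E\min\{\xi_1\zeta_1,\ \xi_2\zeta_2,\ a\zeta_1+b\zeta_2\}.
$$

This function satisfies the hypotheses of (a), and for small $\varepsilon$ it has the required form on $I$. At each point of $(0,\infty)^2$ the three terms are almost surely distinct, so $\Lambda$ is differentiable by dominated convergence. A differentiable concave function is continuously differentiable. $\square$

## Appendix B. Proofs of Main Theorems

For each lower bound, choose $m_n$ whose risk ratio is within $1/n$ of $\mathcal R_n(z)$, and apply Lemma A.3 to a subsequence realizing the lower limit. Alternative 1 gives infinite risk. By Fatou's lemma and Lemma A.2, it suffices to bound the second moments of the limits in alternatives 2 and 3, divided by $\sigma^2(z)$.

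### B.1. Proof of Theorem 3.1

Under (C.1), the limit in alternative 2 has second moment $\sigma^2(z)+\Delta^2$. By Lemma A.4, the limit in alternative 3 has second moment $V/r+\Delta^2$. The lower bound follows from (A.3).

The choice $m=n$ gives $|\hat\Lambda_n^{(n)}(z)-\hat\Lambda_n(z)|\le2/k$, so $\limsup_n\mathcal R_n(z)\le1$. This settles the case without flat $r$. If $x=y$ or $k=o(n^{2/3})$, the converse in Lemma A.3 applies to every flat $r$ and gives $\limsup_n\mathcal R_n(z)\le V/\sigma^2(rz)$. Taking the infimum over $r$ completes the proof. $\square$

### B.2. Proof of Theorem 3.2

*Part (a).* We show, without using (C.1), that

$$
V\ge c(z)\,\sigma^2(\zeta)\quad\text{for every flat }r,\text{ where }\zeta=rz. \tag{B.1}
$$

Part (a) then follows from Theorem 3.1. For irrational slopes there is nothing to prove.

*The diagonal.* Write $\zeta=(j+\theta,j+\theta)$ with $j$ an integer and $0<\theta<1$. Lemma A.4 gives $j\ge1$. The off-diagonal vertices give $je\ge\max(a,b)$, and hence $e\ge1/(2j+1)$. Also

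$$
\max_{0\le\theta\le1}\frac{\theta(1-\theta)}{j+\theta}=\frac1{(\sqrt j+\sqrt{j+1})^{2}}.
$$

By (A.3) and (A.4),

$$
1-\frac V{\sigma^2(\zeta)}=\frac{\theta(1-\theta)}{j+\theta}\cdot\frac{\alpha+\beta}{e(u+v)}\le\frac{2j+1}{(\sqrt j+\sqrt{j+1})^2}=\frac1{1+\sqrt{1-(2j+1)^{-2}}}. \tag{B.2}
$$

The right side is largest at $j=1$, where it equals $9-6\sqrt2=1-c(1,1)$.

*Slope $p/q>1$.* Write $\zeta=(Q+\theta,P-\eta)$ with $Q=\lfloor\zeta_1\rfloor$ and $P=\lceil\zeta_2\rceil>Q$. Note that $c(z)<1/(p+q)\le\min(1/3,1/p)$.

If $Q=0$, then $b=0$, and $\zeta_2\ge1$ because the origin is not a vertex. By (A.3), $V/\sigma^2(\zeta)=\zeta_1\ge q/p$.

If $Q\ge1$ and one coordinate of $\zeta$ is an integer, the other is a noninteger multiple of $1/p$ or $1/q$. Lemma A.5(a) then gives $V/\sigma^2(\zeta)\ge1/p$.

By Lemma A.5(b) and (c), it remains to show that $g\ge c(z)$ when $Q\ge1$, $\theta\eta>0$ and $P\ge Q+2$. Since $p\zeta_1=q\zeta_2$, the number

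$$
h=qP-pQ=p\theta+q\eta
$$

is an integer with $1\le h<p+q$. Introduce the plane vectors

$$
\mathbf t=(\sqrt\mu\,\theta,\ \eta),\qquad\mathbf f=(\sqrt\mu,\ 1),\qquad\mathbf f'=(p/\sqrt\mu,\ q).
$$

Then

$$
g=\frac{h\,|\mathbf t|^2}{\langle\mathbf t,\mathbf f\rangle\langle\mathbf t,\mathbf f'\rangle},\qquad\langle\mathbf f,\mathbf f'\rangle=p+q,\qquad|\mathbf f|^2|\mathbf f'|^2=(p+q)^2+\frac{h^2}{PQ}.
$$

We use Buzano's inequality,

$$
2\langle\mathbf t,\mathbf f\rangle\langle\mathbf t,\mathbf f'\rangle\le\big(\langle\mathbf f,\mathbf f'\rangle+|\mathbf f||\mathbf f'|\big)|\mathbf t|^2 .
$$

In the plane it is just $2\cos\phi\cos\phi'\le\cos(\phi-\phi')+1$. It yields

$$
g\ge\frac{2h}{p+q+\sqrt{(p+q)^2+h^2/(PQ)}}, \tag{B.3}
$$

with equality when $\mathbf t$ bisects the angle between $\mathbf f$ and $\mathbf f'$.

If $h=1$, then $PQ\ge\nu$, and the right side is at least $c(z)$. If $h\ge2$, then, since $h<p+q$, it exceeds $4/\{(1+\sqrt2)(p+q)\}>c(z)$. This proves (B.1).

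*Part (b).* On the diagonal, apply Lemma A.6 with $I=[1,2]^2$ and $a=b<1/3$, and take $rz=(\sqrt2,\sqrt2)$. By the converse in Lemma A.3, the limiting risk ratio is $V/\sigma^2(rz)$. As $a\uparrow1/3$, the equality in (B.2) shows that this tends to $6\sqrt2-8$.

Now let $y>x$. Take any point $\zeta=(Q+\theta,P-\eta)$ on the ray through $z$ with $Q\ge1$, $P\ge Q+2$ and $\theta,\eta\in(0,1)$. For small $b>0$ put $a=1-\mu b-b^2$. All points of $I(\zeta)$ have slope between $1$ and $\mu$, and $a+\mu b<1$. So Lemma A.6 provides a copula satisfying (C.1)–(C.3) for which $r=\zeta_1/x$ is flat.

In (A.5) we have $M=O(b^2)$, $\alpha=\mu b+O(b^2)$ and $\beta=b+O(b^2)$. The limiting risk ratio $V/\sigma^2(\zeta)$ therefore tends to $g$ as $b\downarrow0$. It remains to choose $\zeta$.

If $y/x=p/q$, take $(Q,P)$ satisfying (3.2) with $PQ=\nu$. Let $\mathbf t$ be the bisector, scaled so that $p\theta+q\eta=1$. Its coordinates are positive, so $\theta,\eta\in(0,1)$. The resulting $\zeta$ lies on the ray, and equality in (B.3) gives $g=c(z)$.

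If $\tau=y/x$ is irrational, its multiples are dense modulo one. Hence there are integers $Q\ge1$ and $P\ge Q+2$ with $0<P-\tau Q<\min(\varepsilon,1)$. Take $\theta=\eta=(P-\tau Q)/(1+\tau)$. Then $\zeta$ lies on the ray and $g=\theta<\varepsilon$. $\square$

### B.3. Proof of Theorem 3.3

*Part (a).* Let $\mathbb G^*$ be obtained from $\mathbb G$ by replacing $W$ with $-W$. It has the same law as $\mathbb G$. Since $\Lambda'(z;h)+\Lambda'(z;-h)\le0$, we have $\mathbb G^*(z)\le-\mathbb G(z)$. The negative part of $\mathbb G(z)$ therefore carries at least half of its second moment. In alternative 2 this gives

$$
\mathbf E(\mathbb G(z)-\Delta)^2\ge\mathbf E\big(\mathbb G(z)_-\big)^2\ge\sigma^2(z)/2. \tag{B.4}
$$

In alternative 3, the limit is bounded above by the centered Gaussian variable $r^{-1/2}TG(rz)$. Its second moment is thus at least $V/(2r)$, and (B.1) completes the proof.

*Part (b).* For $j\ge1$ and $w=\theta(1-\theta)$, define

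$$
\rho_j(\theta)=1-w-\frac{2j+1}{j+\theta}\,w(1-\gamma w).
$$

We have $(2j+1)/(j+\theta)=2+(1-2\theta)/(j+\theta)$. Hence $\rho_j(\theta)\ge\rho_1(\min(\theta,1-\theta))$, strictly if $j\ge2$ and $\theta\in(0,1)\setminus\{1/2\}$. Moreover $\rho_1'(1/2)>0$, so $c_*<\rho_1(1/2)<1/2$. It follows that

$$
\rho_j(\theta)\ge c_*,\quad\text{with equality possible only for }j=1. \tag{B.5}
$$

By (B.4), only alternative 3 needs attention. Since $\mathbf E\,T\mathbb G(rz)\le0$, the constant $\Delta$ can only increase the second moment, so we take $\Delta=0$.

Write $r=j+\theta$ with $j\ge1$ and $0<\theta<1$. Put $\mu=(j+1)/j$ and $\sigma^2=\sigma^2(1,1)=e(u+v)$. Note that $\lambda=a+b$. Set

$$
s_1=je-a\ge0,\qquad s_2=je-b\ge0,\qquad K=us_2+vs_1.
$$

By (A.4),

$$
\alpha+\beta=(2j+1)\sigma^2-2K. \tag{B.6}
$$

*Step 1: the limit.* The function $\Lambda(1,\cdot)$ is concave and nondecreasing, with slope $b$ on $[1/\mu,\mu]$. Its right derivative at $\mu$ is therefore $b-b'$ for some $b'\in[0,b]$. By homogeneity,

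$$
\Lambda'((j,j+1);h)=ah_1+bh_2-b'(h_2-\mu h_1)_+.
$$

Define $a'\in[0,a]$ symmetrically. At the two diagonal vertices, $\Lambda$ is differentiable. Thus, with $S=TG(r,r)$,

$$
T\mathbb G(r,r)=S-w\,(a'N_1^++b'N_2^+),
$$

where $N^+=\max(N,0)$ and

$$
N_1=\mu W_2(j)-W_1(j+1),\qquad N_2=\mu W_1(j)-W_2(j+1).
$$

The covariance of $W$ gives

$$
\operatorname{Var}N_i=\mu(1+2s_i),\qquad\operatorname{Cov}(N_1,N_2)=-\mu(s_1+s_2).
$$

For $t\in\{j,j+1\}$ it also gives $\operatorname{Cov}(S,W_1(t))=\beta r-abt$ and $\operatorname{Cov}(S,W_2(t))=\alpha r-abt$. Using $a\le je$,

$$
\operatorname{Cov}(S,N_1)=r(\mu\alpha-\beta)=r\,[\alpha/j+(a-b)e]\le re(1-b).
$$

Likewise $\operatorname{Cov}(S,N_2)\le re(1-a)$. Put

$$
L=(a-a')(1-b)+(b-b')(1-a)\ge0,\qquad J=\mathbf E(a'N_1^++b'N_2^+)^2.
$$

By symmetry of the Gaussian law, $\mathbf E[SN_i^+]=\operatorname{Cov}(S,N_i)/2$. Together with (A.3) and (B.6), this gives

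$$
\mathbf E(T\mathbb G(r,r))^2\ge r\sigma^2-w(2j+1)\sigma^2+2wK-wr(\sigma^2-eL)+w^2J. \tag{B.7}
$$

*Step 2: a lower bound for $J$.* For standard normal variables with correlation $\varrho$, the expected absolute value of their product is

$$
\frac2\pi\Big(\sqrt{1-\varrho^2}+\varrho\arcsin\varrho\Big)\ge\frac2\pi.
$$

Also $4\,\mathbf E[N_1^+N_2^+]=\operatorname{Cov}(N_1,N_2)+\mathbf E|N_1N_2|$. Therefore

$$
\begin{aligned}
J&\ge\frac\mu2\Big[a'^2+b'^2+\frac2\pi a'b'+s_1a'(2a'-b')+s_2b'(2b'-a')\Big]\\
&\ge\frac\mu2\Big[\gamma(a'+b')^2-\frac{s_1b^2+s_2a^2}8\Big]\ \ge\ \frac{\gamma\mu}2(a'+b')^2-\frac K{16}.
\end{aligned}
$$

The last step uses $\mu b\le1-a$ and $\mu a\le1-b$.

Since $s_2-s_1=a-b=u-v$ and $u+v=\lambda-2ab\ge\lambda/2$,

$$
as_1+bs_2\le\tfrac12\lambda(s_1+s_2)\le(u+v)(s_1+s_2)\le2K. \tag{B.8}
$$

Next, $\mu\lambda/2\le(j+1)e=1-b+s_1=1-a+s_2$. Combining this with $(a'+b')^2\ge\lambda^2-2\lambda(\lambda-a'-b')$ and (B.8) gives

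$$
\frac\mu2(a'+b')^2\ge\frac{\mu\lambda^2}2-2(L+as_1+bs_2)\ge\frac{\mu\lambda^2}2-2L-4K.
$$

Finally, $2je=\lambda+s_1+s_2$ and (B.8) give

$$
\alpha+\beta=2ab+\lambda e\le\frac{\mu\lambda^2}2+\frac{\lambda(s_1+s_2)}{2j}\le\frac{\mu\lambda^2}2+2K.
$$

With (B.6), these estimates yield

$$
J\ge\gamma(2j+1)\sigma^2-2\gamma L-\Big(8\gamma+\frac1{16}\Big)K.
$$

*Step 3: conclusion.* Insert this bound in (B.7). Since $w\le1/4$ and $re\ge j/(2j+1)\ge1/3$,

$$
\mathbf E(T\mathbb G(r,r))^2\ge r\sigma^2\rho_j(\theta)+w^2\Big[\Big(8-8\gamma-\frac1{16}\Big)K+\Big(\frac43-2\gamma\Big)L\Big]. \tag{B.9}
$$

Both coefficients are positive, because $\pi>3$ implies $\gamma<2/3$. With (B.5), this proves $\liminf_n\mathcal R_n(1,1)\ge c_*$.

If equality holds, then $j=1$ and $K=0$. By (B.8), $s_1=s_2=0$, so $a=b=1/3$ and $\Lambda(1,2)=\Lambda(2,1)=1$. Homogeneity, monotonicity and $\Lambda(\zeta)\le\min(\zeta_1,\zeta_2)$ then force $\Lambda(\zeta)=\min\{\zeta_1,\zeta_2,(\zeta_1+\zeta_2)/3\}$.

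Conversely, this function is a tail copula by Lemma A.6(a), and every $r=1+\theta\in(1,2)$ is flat for it. Here

$$
a'=b'=a=b=\tfrac13,\qquad K=L=0,\qquad\sigma^2=\tfrac4{27},
$$

and (B.7) is an equality. The variables $N_1,N_2$ are independent with variance $2$, so $J=\frac29(1+1/\pi)=3\gamma\sigma^2$. Hence $\mathbf E(T\mathbb G(r,r))^2=r\sigma^2\rho_1(\theta)$. Choosing $\theta$ to minimize $\rho_1$ and applying the converse in Lemma A.3 gives $\mathcal R_n(1,1)\to c_*$. $\square$

## References

- Bücher, A. and Dette, H. (2013). Multiplier bootstrap of tail copulas with applications. *Bernoulli* 19, 1655–1687.
- Bücher, A., Segers, J. and Volgushev, S. (2014). When uniform weak convergence fails: empirical processes for dependence functions and residuals via epi- and hypographs. *Ann. Statist.* 42, 1598–1634.
- Choudhury, M., Das, D. and Ghosh, S. (2026). Asymptotic theory of tail dependence and bootstrap for checkerboard copulas. arXiv:2601.10252.
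- Drees, H. and Huang, X. (1998). Best attainable rates of convergence for estimators of the stable tail dependence function. *J. Multivariate Anal.* 64, 25–47.
- Fougères, A.-L., de Haan, L. and Mercadier, C. (2015). Bias correction in multivariate extremes. *Ann. Statist.* 43, 903–934.
- Garcin, M. and Nicolas, M. L. D. (2021). Nonparametric estimator of the tail dependence coefficient: balancing bias and variance. arXiv:2111.11128.
- Gudendorf, G. and Segers, J. (2010). Extreme-value copulas. In *Copula Theory and Its Applications*, Springer, 127–145.
- Huang, X. (1992). *Statistics of Bivariate Extreme Values.* Ph.D. thesis, Erasmus University Rotterdam.
- Janssen, P., Swanepoel, J. and Veraverbeke, N. (2012). Large sample behavior of the Bernstein copula estimator. *J. Statist. Plann. Inference* 142, 1189–1197.
- Kiriliouk, A., Segers, J. and Tafakori, L. (2018). An estimator of the stable tail dependence function based on the empirical beta copula. *Extremes* 21, 581–600.
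- Kojadinovic, I. and Martini, T. (2026). Tail-dependent smooth empirical copulas. arXiv:2612.24842.
- Kojadinovic, I. and Yi, B. (2024). A class of smooth, possibly data-adaptive nonparametric copula estimators containing the empirical beta copula. *J. Multivariate Anal.*; arXiv:2106.10726.
- Schmidt, R. and Stadtmüller, U. (2006). Non-parametric estimation of tail dependence. *Scand. J. Statist.* 33, 307–335.
- Segers, J., Sibuya, M. and Tsukahara, H. (2017). The empirical beta copula. *J. Multivariate Anal.* 155, 35–51.
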